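# A SHORT PROOF THAT LINEAR TEMPORAL LOGIC ENCODES HARD ATTENTION TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leftmost hard attention transformer $T$ without masking or positional encoding can be unfolded into an explicit formula $\Phi_T$ of Linear Temporal Logic (LTL) with past. Anonymous (2026) proves that $T$ and $\Phi_T$ accept the same words, using a sequence of rewritten words, two inductions on layers, and a structural induction on formulas. We prove the same theorem, for the same formula, with one induction, no case analysis, and no word other than the input. We also show that if any equivalent formula will do, the layers need not be translated at all. This gives a formula without past operators or temporal nesting, whose length is bounded in terms of the alphabet alone.

## 1 INTRODUCTION

In a hard attention transformer (HAT), each position reads a single position in each layer. This makes it possible to describe such a model exactly by an LTL formula. Yang et al. (2024) do so by passing through the programming language B-RASP. Jerad et al. (2025) give a direct translation for leftmost attention with future masking, and Bergsträßer et al. (2025) give one that covers several kinds of masking and tie-breaking. A separate line of work learns formulas that only approximate the model (Forasassi et al., 2026).

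For leftmost HATs without masking or positional encoding, Anonymous (2026), henceforth *the source paper*, defines and implements a particular formula $\Phi_T$. Its main result, Theorem 3.1, is that $\Phi_T$ is equivalent to $T$. The earlier translations produce other formulas, so they do not prove this statement. The source paper's proof rewrites the input once per layer. It then relates the rewritten words to the transformer and, separately, to arbitrary LTL formulas.

We give a direct proof of this theorem (Theorem 3.1 below). The temporal test that the encoding builds around a formula turns out to hold exactly when that formula holds at the attended position. With this observation, the encoding and the transformer follow the same recursion, and one induction finishes the proof.

We then treat the weaker statement that *some* equivalent formula can be constructed, which is the kind of statement proved in the earlier works. For the present model, we prove it without describing any layer, score, or feature vector in logic (Theorem 3.2). The two proofs are independent, and neither relies on a cited result. Section 4 compares them with earlier proofs and credits the ideas they reuse.

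## 2 PRELIMINARIES

We keep the model and logic of the source paper. An alphabet $\Sigma$ is finite and non-empty, and so is every word. Positions are numbered from 1, and $\mathbf{X}[i]$ denotes row $i$ of a matrix $\mathbf{X}$.

### 2.1 HARD ATTENTION TRANSFORMERS

A transformer $T$ with $L$ layers consists of an embedding $\mathbf{x}_a\in\mathbb{R}^d$ for each $a\in\Sigma$, an activation function $\sigma$, a threshold $\theta$, and matrices $\mathbf{Q}^\ell,\mathbf{K}^\ell,\mathbf{V}^\ell\in\mathbb{R}^{d\times d'}$ and $\mathbf{O}^\ell\in\mathbb{R}^{d'\times d}$ for $1\le\ell\le L$.

On input $w=a_1\cdots a_n$, it starts from the rows $\mathbf{X}_0[i]=\mathbf{x}_{a_i}$. In layer $\ell$, position $i$ gives each position $k$ the *score*

$$\mathbf{X}_{\ell-1}[i]\,\mathbf{Q}^\ell\,\big(\mathbf{X}_{\ell-1}[k]\,\mathbf{K}^\ell\big)^{T}. \tag{1}$$

It *attends* to the leftmost position $j$ of maximum score, and its new row is

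$$\mathbf{X}_\ell[i]=\sigma\big(\mathbf{X}_{\ell-1}[j]\,\mathbf{V}^\ell\mathbf{O}^\ell\big)+\mathbf{X}_{\ell-1}[i]. \tag{2}$$

The output $T(w)$ is `True` if every entry of $\mathbf{X}_L[1]$ exceeds $\theta$, and `False` otherwise.

### 2.2 LINEAR TEMPORAL LOGIC

Formulas of LTL with past (LTL$^-$) are built from $\top$ and the symbols of $\Sigma$ using $\neg,\wedge,\vee,\mathsf{U},\mathsf{S},\mathsf{Y}$. We write $w,i\models\phi$ when $\phi$ holds at position $i$ of $w$. A symbol holds at the positions that carry it, and $\top$ and the Boolean connectives have their usual meaning. At position $i$:

- $\phi\,\mathsf{U}\,\psi$ holds if $\psi$ holds at some *witness* $k\ge i$ and $\phi$ holds at $i,\dots,k-1$;
- $\phi\,\mathsf{S}\,\psi$ holds if $\psi$ holds at some $k\le i$ and $\phi$ holds at $k+1,\dots,i$;
- $\mathsf{Y}\phi$ holds if $i>1$ and $\phi$ holds at $i-1$.

We abbreviate $w,1\models\phi$ to $w\models\phi$, and $\top\,\mathsf{S}\,(\phi\wedge\neg\mathsf{Y}\top)$ to $\Diamond^\star\phi$. Only position 1 satisfies $\neg\mathsf{Y}\top$, so for every $i$ we have $w,i\models\Diamond^\star\phi$ iff $w\models\phi$. An empty conjunction is $\top$ and an empty disjunction is $\neg\top$.

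## 3 HAT ENCODING INTO LTL$^-$

Fix $\Sigma$ and $T$. We first recall the source paper's formulas and prove that they are correct. We then derive its result on sufficient reasons, and finally give the encoding that does not translate layers.

### 3.1 REPRESENTING LAYERS AS FORMULAS

The encoding has one formula for each way of pairing what a position holds with what it reads.

**Definition 1.** *Let $\Sigma_0=\Sigma$. For $1\le\ell\le L$, the set $\Sigma_\ell$ consists of a fresh symbol $s_{a,b}$ for each ordered pair $a,b\in\Sigma_{\ell-1}$. For each such pair, let*

$$\mathbf{x}_{s_{a,b}}=\sigma\big(\mathbf{x}_b\mathbf{V}^\ell\mathbf{O}^\ell\big)+\mathbf{x}_a,\qquad \alpha_{a,b}=\mathbf{x}_a\mathbf{Q}^\ell\big(\mathbf{x}_b\mathbf{K}^\ell\big)^{T}. \tag{3}$$

**Definition 2.** *Let $\varphi_a=a$ for $a\in\Sigma$. For $1\le\ell\le L$ and $a,b\in\Sigma_{\ell-1}$, let $\varphi_{s_{a,b}}=\varphi_a\wedge\Diamond^\star\gamma_{a,b}$, where*

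$$\gamma_{a,b}=\bigwedge_{c\,:\,\alpha_{a,c}=\alpha_{a,b}}(\neg\varphi_c\,\mathsf{U}\,\varphi_b)\;\wedge\bigwedge_{c\,:\,\alpha_{a,c}>\alpha_{a,b}}\neg(\top\,\mathsf{U}\,\varphi_c) \tag{4}$$

*and $c$ ranges over $\Sigma_{\ell-1}$.*

For $s\in\Sigma_\ell$, the formula $\varphi_s$ is the one that the source paper writes as $s^{\circ,\ell}$. Its rule for $s_{a,b}$ has as body the expression in Definition 2, with each $\varphi_c$ written as the atom $c$. Unfolding replaces $s_{a,b}$ by this body, and the remaining rounds turn each atom $c$ into $c^{\circ,\ell-1}$. That is the recursion of Definition 2, so the formulas agree syntactically, up to the order and bracketing of conjuncts.

### 3.2 GLOBAL ENCODING

**Definition 3.** *Let $\Sigma_L^+$ be the set of $s\in\Sigma_L$ such that every entry of $\mathbf{x}_s$ exceeds $\theta$, and let $\Phi_T=\bigvee_{s\in\Sigma_L^+}\varphi_s$.*

**Theorem 3.1** (Anonymous, 2026). *A word $w$ over $\Sigma$ satisfies $\Phi_T$ exactly when $T(w)=$ `True`.*

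Fix $w$. All formulas in the proof are evaluated on this word, and $\mathbf{X}_0,\dots,\mathbf{X}_L$ are the matrices that $T$ computes on it.

**Lemma 1.** *For each $0\le\ell\le L$ and each position $i$, there is exactly one $s\in\Sigma_\ell$ with $w,i\models\varphi_s$, and it satisfies $\mathbf{x}_s=\mathbf{X}_\ell[i]$.*

*Proof.* We use induction on $\ell$. For $\ell=0$, the symbol is $a_i$.

Let $\ell\ge1$, and let $a\in\Sigma_{\ell-1}$ be the unique symbol with $w,i\models\varphi_a$. Let $f(k)$ be the score that $i$ gives to $k$ in layer $\ell$, and let $j$ be the position that $i$ attends to. By the induction hypothesis, each position $k$ satisfies $\varphi_c$ for exactly one $c\in\Sigma_{\ell-1}$, and $\alpha_{a,c}=f(k)$ by Equations 1 and 3. Hence, for each $b\in\Sigma_{\ell-1}$,

$$
\begin{aligned}
w\models\gamma_{a,b}
&\iff \varphi_b\text{ holds at some }k\text{ such that no }\varphi_c\text{ with }\alpha_{a,c}=\alpha_{a,b}\text{ holds before }k\\
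&\qquad\qquad\text{and no }\varphi_c\text{ with }\alpha_{a,c}>\alpha_{a,b}\text{ holds anywhere}\\
&\iff \varphi_b\text{ holds at some }k\text{ such that }f(k')\ne f(k)\text{ for all }k'<k\\
&\qquad\qquad\text{and }f(k')\le f(k)\text{ for all }k'\\
&\iff \varphi_b\text{ holds at }j.
\end{aligned}
$$

The first step reads off Equation 4: its first conjunction is non-empty (take $c=b$), and the least of the witnesses of these conjuncts serves for all of them. The second step replaces each $\alpha$ by the score it equals. The third is the definition of the leftmost maximum.

The symbols of $\Sigma_\ell$ whose formulas hold at $i$ are therefore the $s_{a,b}$ with $w,j\models\varphi_b$. By the induction hypothesis there is exactly one such $b$, and $\mathbf{x}_a=\mathbf{X}_{\ell-1}[i]$ and $\mathbf{x}_b=\mathbf{X}_{\ell-1}[j]$. Equations 2 and 3 now give $\mathbf{x}_{s_{a,b}}=\mathbf{X}_\ell[i]$. □

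*Proof of Theorem 3.1.* Let $s$ be the symbol given by Lemma 1 for layer $L$ and position 1. Then $w\models\Phi_T$ iff $s\in\Sigma_L^+$, iff every entry of $\mathbf{x}_s=\mathbf{X}_L[1]$ exceeds $\theta$, iff $T(w)=$ `True`. □

The proof allows arbitrary real weights, any function $\sigma$, tied scores, and distinct symbols with equal vectors.

### 3.3 SUFFICIENT REASON

Let $w_i^\ell$ denote the symbol given by Lemma 1. Its proof shows that $w_i^0=a_i$ and that $w_i^\ell=s_{w_i^{\ell-1},\,w_j^{\ell-1}}$ when $i$ attends to $j$ in layer $\ell$. The source paper takes this recursion as a definition, and calls $\Phi_T^w=\varphi_{w_1^L}$ the *sufficient reason* for $w$. Its Proposition 1 and Theorem 3.2 thus follow from the same lemma.

**Corollary 1.** *Every word $w$ satisfies $\Phi_T^w$, and every word $w'$ satisfying $\Phi_T^w$ has $T(w')=T(w)$.*

*Proof.* The first claim holds by the choice of $w_1^L$. By Lemma 1 applied to each of $w$ and $w'$, both produce $\mathbf{x}_{w_1^L}$ as the first row of the last layer. □

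### 3.4 ENCODING WITHOUT LAYERS

This subsection uses only Section 2. Let $\mathrm{red}(w)$ be the word that lists the distinct symbols of $w$ in order of first occurrence. Call a word *reduced* if it repeats no symbol. There are finitely many reduced words.

**Definition 4.** *For a reduced word $u=p_1\cdots p_r$, let*

$$\chi_u=\bigwedge_{1\le t<r}(\neg p_{t+1}\,\mathsf{U}\,p_t)\;\wedge\;(\top\,\mathsf{U}\,p_r)\;\wedge\bigwedge_{c\in\Sigma\setminus\{p_1,\dots,p_r\}}\neg(\top\,\mathsf{U}\,c).$$

*Let $\Psi_T$ be the disjunction of $\chi_u$ over all reduced $u$ with $T(u)=$ `True`.*

**Theorem 3.2.** *A word $w$ over $\Sigma$ satisfies $\Psi_T$ exactly when $T(w)=$ `True`.*

We need one property of the model. It is stated as Proposition 2 in the source paper, and we prove it here.

**Lemma 2.** *Every word $w$ satisfies $T(w)=T(\mathrm{red}(w))$.*

*Proof.* Suppose that positions $k<k'$ enter a layer with equal rows. They give the same scores, so they attend to the same position and leave the layer with equal rows. They also receive the same scores, so no position attends to $k'$, since ties go to the left. Deleting row $k'$ from the input of the layer therefore deletes row $k'$ from its output and changes nothing else.

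If $a_k=a_{k'}$, this applies to the first layer and, by induction, to all layers. As $k'>1$, deleting position $k'$ from $w$ preserves $\mathbf{X}_L[1]$. Repeated deletions turn $w$ into $\mathrm{red}(w)$. □

*Proof of Theorem 3.2.* The formula $\chi_u$ says that $p_1,\dots,p_r$ all occur, that they first occur in this order, and that no other symbol occurs. Thus $w\models\chi_u$ iff $\mathrm{red}(w)=u$. Hence $w\models\Psi_T$ iff $T(\mathrm{red}(w))=$ `True`, and Lemma 2 completes the proof. □

## 4 COMPARISON WITH EARLIER PROOFS

**Correctness of $\Phi_T$.** The only earlier proof we know is that of the source paper. It constructs words $w^0,\dots,w^L$ and uses three inductions:

1. an induction on layers relates these words to the matrices (its Lemma 2);
2. a structural induction, with a case for each of the six connectives, transfers an arbitrary formula between consecutive words (its Claim 1);
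3. a second pass through the layers iterates this transfer (its Lemma 3).

Our proof never changes the word, so there is nothing to transfer, and it inspects only the formulas in Definition 2. The reading of Equation 4 as a description of leftmost attention is due to the source paper, which uses it on the rewritten words. The simplification comes from using it on the input itself, under the invariant of Lemma 1.

**Existence of an equivalent formula.** Invariants stating that a formula identifies the feature vector at a position are standard, and Lemma 1 follows this pattern. The closest instance is Proposition 13 of Bergsträßer et al. (2025), which builds a formula for every vector in every layer. For unmasked attention, it distinguishes whether the attended position is left of, equal to, or right of the current one. The source paper's operator $\Diamond^\star$ is what lets Lemma 1 avoid this split. Yang et al. (2024) need a translation into B-RASP, normal forms for scores and values, and a second translation into LTL. Jerad et al. (2025) enumerate ordered sets of feature vectors in each layer.

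All three works handle masking, which our proofs do not. Even when restricted to the present model, however, a layer-by-layer translation must enumerate the possible vectors and express attention in logic. Theorem 3.2 does neither. It applies the ordered-set idea of Jerad et al. once, to the input symbols, and uses $T$ only to classify the reduced words. The source paper enumerates these words to test its implementation, but does not build a formula from them.

**Formula length.** Let $m=|\Sigma|$, and count occurrences of symbols, $\top$, and operators. Each $\chi_u$ has $m-1$ conjuncts of length 4 and one of length 3, so its length is $5m-2$. There are $N=\sum_{r=1}^m m!/(m-r)!<e\cdot m!$ reduced words, so $\Psi_T$ has length less than $(5m-1)N$ for every $L$.

For $m=6$, this bound is $29\cdot1956=56{,}724$. The source paper reports median lengths of $287$, $163{,}839$, and $7.917\cdot10^{10}$ for one, two, and three layers over six symbols. Thus $\Psi_T$ can be far shorter for deep models over small alphabets, while unfolding can be better for shallow models or large alphabets.

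## 5 CONCLUSION

We proved the correctness of the unfolded encoding $\Phi_T$ in full with a single induction on the layers, which also yields the correctness of sufficient reasons. We then obtained an equivalent formula from the sole fact that a repeated symbol is never attended to. Both arguments depend on the absence of masking and positional encoding.

## AI USE STATEMENT

This paper was written by an AI model. Its proofs have not been checked in a proof assistant, and no experiments were run.

## REFERENCES

Anonymous. Extracting linear temporal logic formulas from hard attention transformers. Under review for ICLR 2027, 2026.

Pascal Bergsträßer, Ryan Cotterell, and Anthony W. Lin. Transformers are inherently succinct. arXiv:2510.19315, 2025.

Matteo Forasassi, Thomas Lukasiewicz, Thomas Gärtner, and Sagar Malhotra. Logical distillation of transformer encoders. arXiv:2612.29214, 2026.

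Selim Jerad, Anej Svete, Jiaoda Li, and Ryan Cotterell. Unique hard attention: A tale of two sides. In *ACL (Volume 2: Short Papers)*, pp. 977–996, 2025. arXiv:2503.14615.

Andy Yang, David Chiang, and Dana Angluin. Masked hard-attention transformers recognize exactly the star-free languages. In *NeurIPS*, 2024. arXiv:2310.13897.
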